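# Mixtures of continuous monotone curves in multivariate isotonic density regression

Claude

*Autonomous unpublished manuscript*

A stochastically ordered collection of distributions indexed by a real predictor is a mixture of nondecreasing functions, but these functions may jump even when the collection varies continuously. This article studies which jumps can be removed when the response lies in $\mathbb R^d$ and is ordered by a convex cone. Every ordered collection is shown to have a mixing measure under which, outside a fixed countable set of predictor values, no jump passes strictly over a point of the support. For a weakly continuous collection on an interval with convex supports, the functions can be made continuous by an arbitrarily small widening of the cone. Without widening, there is a sharp threshold when $d\ge2$. Among densities bounded above and below by multiples of the normal density, Lipschitz dependence on the predictor, relative to that density, yields Lipschitz functions with an optimal dimension-free constant. Every weaker concave modulus admits a collection for which jumps are unavoidable.

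Key Words: Baire category; Continuous sample paths; Mixture representation; Monotone coupling; Multivariate response; Stochastic ordering.

## 1. Introduction

Many studies record several outcomes that are expected to increase together with a predictor $x$. Examples include body measurements taken during childhood and markers of organ damage recorded at different doses of a toxin. A convenient model gives each subject a latent nondecreasing response curve, so that the conditional distribution $P_x$ is the law of a random curve evaluated at $x$. In practice the curves are taken to be continuous. This article asks which ordered collections $P=(P_x,x\in\mathcal X)$ can be represented exactly in this way.

Extending the theory of Hoff (2003), Wang and Dunson (2011, Theorem 1 of the preprint version) proved that every stochastically nondecreasing collection of distributions on the line, indexed by $\mathcal X\subset\mathbb R$, is a mixture of nondecreasing functions. Their proof uses quantile curves, which are continuous when $P$ is weakly continuous and its supports are intervals. Kamae and Krengel (1978) obtained the representation for responses in a partially ordered Polish space, with no control of the jumps. Fill and Machida (2001) showed that it can fail when the predictor is also only partially ordered. For real responses, Boubel and Juillet (2022) showed that the random curve can be chosen to be Markov.

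Regularity of the curves has mostly been studied without an order constraint. Blumenthal and Corson (1970) constructed mixtures of continuous functions under support and connectedness conditions. Lisini (2007) treated absolutely continuous curves in Wasserstein spaces, and Abedi, Li and Schultz (2022) treated curves of bounded variation. Ferreira Pinto (2024) constructed order-preserving couplings on the cube with dimension-free quadratic cost, between a density and a monotone equilibrium derived from it. To our knowledge, no earlier general result gives curves that are both continuous and monotone for a multivariate response.

We first strengthen the representations of Wang and Dunson, and of Kamae and Krengel for cone orders on $\mathbb R^d$, with no extra assumption on $P$. Outside a fixed countable set of predictor values, the curves can be chosen never to jump strictly over a point of the support (Theorem 1). For weakly continuous collections on an interval with convex supports, all jumps disappear once the cone is slightly widened (Theorem 2). The widening cannot be omitted when $d\ge2$. For densities comparable to the normal density, continuous curves are guaranteed in the original order precisely when the modulus of continuity in $x$ is Lipschitz (Theorems 3 and 4).

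The main tool is an exchange of path segments that splits a jump in two while preserving every $P_x$. A related exchange of roles between particles appears in Beiglböck et al. (2024). We combine it with a Baire category argument, a method familiar from differential inclusions (Cellina, 1980). Theorem 3 instead applies the localization method of Klartag (2017) and Cavalletti and Mondino (2017), in the form given by Ohta (2018).

Section 2 develops the representation theorems. Section 3 establishes the threshold and discusses the choice of base measure. Section 4 contains remarks, and proofs are given in the Appendixes.

## 2. Stochastically ordered multivariate probability measures

### 2.1 Definitions

Throughout, a *cone* is a closed convex cone $K\subset\mathbb R^d$ with nonempty interior and $K\cap(-K)=\{0\}$. Write $y\le y'$ if $y'-y\in K$, and $y\ll y'$ if $y'-y\in\operatorname{int}K$. The positive orthant gives the coordinatewise order. With $|\cdot|$ the Euclidean norm, fix $a\in\mathbb R^d$ such that

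$$\langle a,z\rangle\ge |z|,\qquad z\in K. \tag{2.1}$$

We write $\mu\preceq\nu$ if $\int h\,d\mu\le\int h\,d\nu$ for all bounded nondecreasing Borel functions $h$. By Strassen's theorem (Strassen, 1965; Kamae, Krengel and O'Brien, 1977), this holds if and only if there is an *ordered coupling*, that is, a pair $Y\sim\mu$, $Y'\sim\nu$ with $Y\le Y'$ almost surely.

For $\mathcal X\subset\mathbb R$, let $C_{\mathcal X}(K)$ be the set of collections of probability measures with $P_x\preceq P_{x'}$ whenever $x\le x'$. Let $S_{\mathcal X}(K)$ be the set of nondecreasing functions $s:\mathcal X\to\mathbb R^d$, with the $\sigma$-algebra generated by the evaluations. For a probability measure $Q$ on this set, define

$$T(Q)=\int(\delta_{s(x)},x\in\mathcal X)\,dQ(s).$$

Thus $P=T(Q)$ means that $s(x)\sim P_x$ for every $x$. We say that $Q$ is *carried by* a set of functions if it is the law of a random function whose realizations all lie in that set.

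The movement of $P\in C_{\mathcal X}(K)$ is controlled by the nondecreasing function

$$m(x)=\int\arctan\langle a,y\rangle\,dP_x(y).$$

**Lemma 1.** Let $x_0<x_1$ be in $\mathcal X$ and let $\epsilon>0$. There is $\delta>0$ with the following property. If $x_0\le x\le x'\le x_1$ and $m(x')-m(x)<\delta$, then every ordered coupling of $P_x$ and $P_{x'}$ satisfies $\Pr(\langle a,Y'-Y\rangle>\epsilon)<\epsilon$.

Call $\tau\in\mathcal X$ *regular* if it is a limit of points of $\mathcal X$ from both sides and $P$ is weakly continuous at $\tau$. By Lemma 1 and (2.1), $P$ is weakly continuous wherever $m$ is continuous. Hence all but countably many points of $\mathcal X$ are regular.

### 2.2 Removing jumps

For Lemmas 2–4, suppose that $\mathcal X$ is a nondegenerate interval and that $P\in C_{\mathcal X}(K)$ is weakly continuous. Fix a countable dense set $D\subset\mathcal X$ containing any endpoints that belong to $\mathcal X$. Let $\mathcal Q_K$ be the set of laws on $(\mathbb R^d)^D$ under which $s$ is nondecreasing and $s(x)\sim P_x$ for all $x\in D$, with the weak topology.

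By (2.1), a nondecreasing function on $D$ has one-sided limits. We extend it to $\mathcal X$ by setting $s(x)=s(x+)$ for $x\notin D$. At an endpoint, the missing one-sided limit is defined as $s(x)$.

**Lemma 2.** The set $\mathcal Q_K$ is nonempty, compact and metrizable. For each $Q\in\mathcal Q_K$:

(i) for every $x\in\mathcal X$, $s(x)\sim P_x$ and $s$ is almost surely continuous at $x$;

(ii) almost surely, $s(\tau-)$ and $s(\tau+)$ lie in $\operatorname{supp}P_\tau$ at every jump point $\tau$ of $s$.

A *window* is a quadruple $w=(x_1,x_2,b,b')$, with $x_1<x_2$ in $D$ and $b\ll b'$ in $\mathbb Q^d$. It determines three sets of nondecreasing functions on $D$:

$$\begin{aligned}
E_w&=\{s: s(x_1)\le b,\ s(x_2)\ge b',\text{ and each }x\in D\text{ has }s(x)\le b\text{ or }s(x)\ge b'\},\\
R_w&=\{s: b\ll s(x_1),\ s(x_2)\ll b'\},\\
V_w&=\{s: b\ll s(x)\ll b'\text{ for some }x\in D\}.
\end{aligned}$$

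Curves in $E_w$ jump over the region between $b$ and $b'$, curves in $R_w$ remain in it during $[x_1,x_2]$, and curves in $V_w$ visit it. The set $E_w$ is closed and disjoint from $V_w$, and $R_w\subset V_w$. Call $w$ *occupied* if $Q(R_w)>0$ for every $Q\in\mathcal Q_K$.

**Lemma 3.** Let $\tau$ be interior to $\mathcal X$, and suppose that $b\ll z\ll b'$ with $b,b'\in\mathbb Q^d$ and $z\in\operatorname{supp}P_\tau$. Then $(x_1,x_2,b,b')$ is occupied for all $x_1<\tau<x_2$ in $D$ sufficiently close to $\tau$.

**Lemma 4.** Let $w$ be occupied and let $Q\in\mathcal Q_K$. Every neighborhood of $Q$ contains some $Q'\in\mathcal Q_K$ such that

$$Q'(F)\le Q(F\setminus E_w)\quad\text{for every Borel set }F\text{ disjoint from }V_w. \tag{2.2}$$

In the proof, a curve about to jump stops in the intermediate region, while a curve already there completes the jump. An arbitrarily small mass in the region can relay all the jumps in turn, so the exchange changes $Q$ arbitrarily little.

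We can now state the general representation, in which $\mathcal X$ and $P$ are again arbitrary.

**Theorem 1.** Let $\mathcal X\subset\mathbb R$ and $P\in C_{\mathcal X}(K)$. Then $P=T(Q)$ for some $Q$ carried by the functions $s\in S_{\mathcal X}(K)$ such that

$$\{z: s(\tau-)\ll z\ll s(\tau+)\}\cap\operatorname{supp}P_\tau=\emptyset\quad\text{at every regular point }\tau. \tag{2.3}$$

The case $d=1$ contains the representation of Wang and Dunson, and their quantile curves satisfy (2.3). Theorem 1 shows that this property survives in every dimension, although the quantile construction does not. If every $P_x$ has support $\mathbb R^d$, it says that all jumps at regular points lie on the boundary of $K$. For the coordinatewise order, each such jump leaves at least one outcome unchanged.

### 2.3 Continuous atoms

Write $K_0\Subset K$ if $K_0\setminus\{0\}\subset\operatorname{int}K$.

**Theorem 2.** Let $\mathcal X$ be an interval, let $K_0$ be a cone, and suppose that each $P_x$ has convex support. The following statements are equivalent:

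(a) $P$ is weakly continuous and belongs to $C_{\mathcal X}(K_0)$.

(b) For every cone $K$ with $K_0\Subset K$, there is $Q$ carried by the continuous members of $S_{\mathcal X}(K)$ with $P=T(Q)$.

No densities or moments are required, and the supports may vary with $x$. Some support condition is needed, as $P_x=(1-x)\delta_0+x\delta_1$ on $\mathcal X=[0,1]$ shows.

For the coordinatewise order, Theorem 2 gives, for each $\epsilon>0$, an exact representation by continuous curves for which every function $s_i+\epsilon\sum_j s_j$ is nondecreasing. When $d=1$ we have $K_0\Subset K_0$, so no widening is involved.

## 3. Continuity under the original ordering

### 3.1 A sharp threshold

In this section $\mathcal X=[0,1]$ and the cone is not widened. Let $\phi$ be the standard normal density on $\mathbb R^d$. Call $\rho:\mathbb R^d\to(0,\infty)$ a *reference function* if $-\log\rho(y)-|y|^2/2$ is convex. Positive multiples of $\phi$ are examples.

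**Lemma 5.** Let $\mu\preceq\nu$ have densities $p,p'$ with $p,p'\ge\rho$ and $|p'-p|\le\epsilon\rho$, where $\rho$ is a reference function. Then there is an ordered coupling with $|Y'-Y|\le\epsilon\sqrt{\pi/2}$ almost surely.

**Theorem 3.** Let $P\in C_{\mathcal X}(K)$ have densities satisfying

$$p_x\ge\rho,\qquad |p_{x'}-p_x|\le L|x'-x|\rho,\qquad x,x'\in\mathcal X,$$

for a reference function $\rho$. Then $P=T(Q)$ for some $Q$ carried by the members of $S_{\mathcal X}(K)$ with Lipschitz constant at most $L\sqrt{\pi/2}$. For every $d$ and $K$, the factor $\sqrt{\pi/2}$ is the smallest possible.

The Lipschitz condition cannot be replaced by a weaker modulus, even if continuous curves are all that is wanted.

**Theorem 4.** Let $d\ge2$ and let $K$ be any cone. Let $\omega$ be nondecreasing on $[0,1]$, with $\omega(0)=0$ and $\omega(h)/h\to\infty$ as $h\downarrow0$. There is $P\in C_{\mathcal X}(K)$, with densities jointly continuous in $(x,y)$ and infinitely differentiable in $y$, such that

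$$\tfrac12\phi\le p_x\le\tfrac32\phi,\qquad |p_{x'}-p_x|\le\omega(|x'-x|)\phi, \tag{3.1}$$

and every $Q$ on $S_{\mathcal X}(K)$ with $P=T(Q)$ gives positive probability to discontinuous functions.

For concave $\omega$, the ratio $\omega(h)/h$ either stays bounded or tends to infinity as $h\downarrow0$. Theorems 3 and 4 therefore give the following dichotomy.

**Corollary.** Let $d\ge2$, and let $\omega$ be continuous, concave and nondecreasing with $\omega(0)=0$. Every $P\in C_{\mathcal X}(K)$ satisfying (3.1) is a mixture of continuous members of $S_{\mathcal X}(K)$ if and only if $\omega(h)=O(h)$.

By Theorem 2, there is no such restriction on $\omega$ when $d=1$.

### 3.2 Choice of base measure

A Dirichlet process prior for $Q$ draws its atoms from a base measure on curves. Under the conditions of Theorem 3, an exact mixing measure exists on curves with a known Lipschitz constant $\Lambda=L\sqrt{\pi/2}$. Linear interpolation at $k+1$ equally spaced knots preserves monotonicity and moves each such curve by at most $\Lambda/(2k)$, whatever the dimension.

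For the collection in Theorem 4, no mixing measure on continuous nondecreasing curves is exact. Moreover, if $Q_n$ are such measures and $T(Q_n)$ converges weakly to $P$ at every $x$, then $(Q_n)$ cannot be tight in $C([0,1],\mathbb R^d)$, since a limit point would be exact. Theorem 2 shows that any widening of the cone restores an exact continuous representation.

## 4. Remarks

This article has refined the mixture representation of stochastically ordered collections by controlling the jumps of the mixing functions. With full supports and a weakly continuous collection on an interval, the only obstruction to continuity is movement along the boundary of the cone. That obstruction can occur in every dimension $d\ge2$ and for every cone.

The proofs of Theorems 1 and 2 establish existence and do not select a particular mixing measure. The Corollary is sharp over classes defined by a modulus, but it does not characterize the individual collections that have continuous representations in their original order. Such a characterization, and conditions for differentiable curves, are left for future work.

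## Appendix A: Proofs for Section 2

**Proof of Lemma 1:** The law of $\langle a,Y\rangle$ lies stochastically between the corresponding laws under $P_{x_0}$ and $P_{x_1}$. Hence there is $M$, independent of $x$, with $\Pr(|\langle a,Y\rangle|>M)<\epsilon/2$. Put

$$\kappa=\min_{|t|\le M}\{\arctan(t+\epsilon)-\arctan t\}>0.$$

The variable $\arctan\langle a,Y'\rangle-\arctan\langle a,Y\rangle$ is nonnegative and has mean $m(x')-m(x)$. Markov's inequality bounds the required probability by $\epsilon/2+\{m(x')-m(x)\}/\kappa$. Take $\delta=\kappa\epsilon/2$. ∎

In particular, an ordered coupling has $Y=Y'$ almost surely whenever $m(x)=m(x')$.

**Proof of Lemma 2:** The laws on $(\mathbb R^d)^D$ with marginals $P_x$ form a compact metrizable set. For finite $D_0\subset D$, those under which $s$ is nondecreasing on $D_0$ form a closed subset. This subset is nonempty, because ordered couplings of consecutive marginals can be glued together. The set $\mathcal Q_K$ is the intersection of these subsets, so it is nonempty and compact.

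By weak continuity, $s(x-)$ and $s(x+)$ both have law $P_x$. They are ordered and hence almost surely equal. Since $s(x)$ lies between them, (i) follows.

For (ii), let $B$ be an open ball with rational center and radius, and put $Z=\{x:P_x(B)=0\}$. Choose a countable $Z'\subset Z$ such that every point of $Z\setminus Z'$ is a limit of points of $Z'$ from both sides. This is possible because only countably many points of $Z$ are isolated on one side.

Almost surely, $s$ is continuous at every $x\in Z'$ and satisfies $s(x)\notin B$ there. A jump point $\tau\in Z$ then lies outside $Z'$, so neither $s(\tau-)$ nor $s(\tau+)$ lies in $B$. Applying this to all such balls proves (ii). ∎

**Proof of Lemma 3:** Choose $\epsilon>0$ such that $b\ll y\ll b'$ whenever $|y-z|<2\epsilon$. Put $\beta=P_\tau(|y-z|<\epsilon)>0$. Since $m$ is continuous, Lemma 1 shows that for $x_1,x_2$ sufficiently close to $\tau$,

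$$Q\big(\langle a,s(x_2)-s(x_1)\rangle>\epsilon\big)<\beta\quad\text{for all }Q\in\mathcal Q_K.$$

With positive probability, therefore, $|s(\tau)-z|<\epsilon$ and $\langle a,s(x_2)-s(x_1)\rangle\le\epsilon$. On this event, (2.1) gives $|s(x_i)-z|<2\epsilon$ for $i=1,2$, so $s\in R_w$. ∎

**Proof of Lemma 4:** Drop the subscript $w$ and put $\alpha=Q(E)$. If $\alpha=0$, take $Q'=Q$. Otherwise, for $s\in E$ let

$$\tau(s)=\inf\{x\in D:s(x)\ge b'\}\in[x_1,x_2].$$

The curve $s$ is discontinuous at $\tau(s)$, so Lemma 2(i) shows that $H(x)=Q(s\in E,\ \tau(s)\le x)$ is continuous. It equals $0$ for $x\le x_1$ and $\alpha$ for $x\ge x_2$. Under the restriction $Q|_E$, the variable $H(\tau(s))$ has Lebesgue measure on $(0,\alpha)$ as its distribution.

Disintegrating over this variable gives a Borel map $(u,\xi)\mapsto e_{u,\xi}$ from $(0,\alpha)\times(0,1)$ to $E$. It carries Lebesgue measure to $Q|_E$ and satisfies $H(\tau(e_{u,\xi}))=u$ almost everywhere. Thus, for almost every $(u,\xi)$ and all $x\in D$,

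$$e_{u,\xi}(x)\le b\ \text{ if }H(x)<u,\qquad e_{u,\xi}(x)\ge b'\ \text{ if }H(x)>u. \tag{A.1}$$

Take $0<\eta<\min\{\alpha,Q(R)\}$. Let $u\in(-\eta,\alpha)$, omitting the countably many values for which $u$ or $u+\eta$ lies in $H(D)$. For $\xi\in(0,1)$ and $r\in R$, define

$$\tilde s(x)=\begin{cases}
e_{u,\xi}(x),&H(x)<u,\\
r(x),&u<H(x)<u+\eta,\\
e_{u+\eta,\xi}(x),&u+\eta<H(x).
\end{cases}$$

The first case does not occur if $u<0$, and the third does not occur if $u+\eta>\alpha$. Let $\Gamma_\eta$ be the image of $du\,d\xi\,Q(dr\mid R)$ under this construction. It has mass $\alpha+\eta$. Since $E$ and $R$ are disjoint,

$$Q_\eta=Q-Q|_E-\eta Q(\cdot\mid R)+\Gamma_\eta$$

is a probability measure. We check four properties.

*Marginals.* Fix $x\in D$. In the first case, $u$ ranges over $(H(x),\alpha)$, and in the third, $u+\eta$ ranges over $(0,H(x))$. Together these contribute the distribution of $s(x)$ under $Q|_E$. The second case occupies a $u$-interval of length $\eta$ and contributes the distribution of $s(x)$ under $\eta Q(\cdot\mid R)$. Hence $s(x)\sim P_x$ under $Q_\eta$.

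*Monotonicity.* The three cases occur in order as $x$ increases, and each piece is nondecreasing. By (A.1), values in the first piece are at most $b$, and values in the third are at least $b'$.

If the first piece is present, then $u>0$, so points of the second piece satisfy $x>x_1$ and $r(x)\ge b$. If the third is present, then $u+\eta<\alpha$, so points of the second satisfy $x<x_2$ and $r(x)\le b'$. Thus $\tilde s$ is nondecreasing, and $Q_\eta\in\mathcal Q_K$.

*Inequality (2.2).* The function $H$ maps $[x_1,x_2]$ continuously onto $[0,\alpha]$. Hence $\{x\in[x_1,x_2]:u<H(x)<u+\eta\}$ is nonempty and relatively open, and it contains a point of $D$. At that point, $b\ll\tilde s(x)\ll b'$. So $\Gamma_\eta$ is concentrated on $V$, which gives (2.2) for $Q_\eta$.

*Convergence.* Fix a finite $D_0\subset D$. Outside a set of $u$ of measure $O(\eta)$, both $u$ and $u+\eta$ lie in $(0,\alpha)$, and each $\tilde s(x)$, $x\in D_0$, equals $e_{u,\xi}(x)$ or $e_{u+\eta,\xi}(x)$. Translation is continuous in measure, so the difference between these two values tends to zero in measure as $\eta\downarrow0$. The finite-dimensional distributions of $\Gamma_\eta$ therefore converge to those of $Q|_E$. Hence $Q_\eta\to Q$, and we take $Q'=Q_\eta$ with $\eta$ small. ∎

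**Proof of Theorem 1:** First suppose that $\mathcal X$ is a nondegenerate interval and that $P$ is weakly continuous. For an occupied window $w$ and $n\ge1$, the set

$$\{Q\in\mathcal Q_K:Q(E_w)<1/n\}$$

is open because $E_w$ is closed. It is dense by Lemma 4 with $F=E_w$. There are countably many windows, so Baire's theorem gives $Q\in\mathcal Q_K$ with $Q(E_w)=0$ for every occupied $w$. After discarding a null set, $s$ belongs to none of these sets and is continuous at every point of $D$.

Suppose that $s(\tau-)\ll z\ll s(\tau+)$ for some $\tau\in\mathcal X$ and $z\in\operatorname{supp}P_\tau$. Then $\tau\notin D$, so $\tau$ is interior. Choose rational $b,b'$ with

$$s(\tau-)\ll b\ll z\ll b'\ll s(\tau+).$$

Lemma 3 gives an occupied window $w$ with $s\in E_w$, a contradiction. Thus the intersection in (2.3) is empty at every $\tau\in\mathcal X$.

Now let $\mathcal X$ and $P$ be arbitrary. Since $m(x)=m(x')$ implies $P_x=P_{x'}$, we may define $\tilde P_{m(x)}=P_x$. Let $I$ be the convex hull of $m(\mathcal X)$. If $I$ is a single point, constant curves suffice.

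Otherwise, Lemma 1 shows that $\tilde P$ is uniformly continuous in the Prokhorov metric on the part of $m(\mathcal X)$ in any compact subinterval of $I$. This metric is complete, so $\tilde P$ extends continuously to the closure of $m(\mathcal X)$ in $I$. Across each remaining gap, interpolate linearly between the two endpoint measures. The stochastic order is preserved by weak limits and by this interpolation, so we obtain a weakly continuous member of $C_I(K)$.

Let $\tilde s$ be the random curve supplied by the first part of the proof, and set $s=\tilde s\circ m$. Then $s$ is nondecreasing and $s(x)\sim P_x$. At a regular point $\tau$, continuity of $m$ gives

$$\tilde s(m(\tau)-)\le s(\tau-)\le s(\tau+)\le\tilde s(m(\tau)+).$$

Since $\tilde P_{m(\tau)}=P_\tau$, property (2.3) passes from $\tilde s$ to $s$. ∎

**Proof of Theorem 2:** We may assume that $\mathcal X$ is nondegenerate. Suppose that (b) holds. Continuity of the curves implies weak continuity of $P$. Choose cones $K_n$ with $K_0\Subset K_n$ that decrease to $K_0$. For $x<x'$, any weak limit point of $K_n$-ordered couplings of $P_x$ and $P_{x'}$ is $K_0$-ordered. This proves (a).

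Now assume (a). Fix $K$ with $K_0\Subset K$, and choose $a$ as in (2.1). The same $a$ serves for every subcone. Let $\mathcal Q^*$ be the union of $\mathcal Q_{K_1}$ over all cones with $K_0\subset K_1\Subset K$. Its closure $\overline{\mathcal Q^*}$ is a nonempty compact subset of $\mathcal Q_K$.

For $t_1<t_2$ in $D$ and rational $u<u'$, define the closed set

$$F=\{s:\langle a,s(t_1)\rangle\le u,\ \langle a,s(t_2)\rangle\ge u',\ \langle a,s(x)\rangle\notin(u,u')\text{ for all }x\in D\}.$$

We claim that, for each $\epsilon>0$, the open set $\{Q:Q(F)<\epsilon\}$ is dense in $\overline{\mathcal Q^*}$. It suffices to approximate a given $Q\in\mathcal Q_{K_1}$, where $K_0\subset K_1\Subset K$.

Choose a cone $K_2$ with $K_1\Subset K_2\Subset K$, by slightly enlarging a compact cross-section of $K_1$. For the proof of the claim, the relation $\ll$ and all windows refer to $K_2$. Enumerate as $w_1,w_2,\ldots$ the occupied windows satisfying $u<\langle a,b\rangle$ and $\langle a,b'\rangle<u'$. Each $V_{w_j}$ is disjoint from $F$.

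By Lemma 2, $Q$-almost every $s\in F$ has a jump at an interior point $\tau\notin D$, from $y=s(\tau-)$ to $y'=s(\tau+)$, such that

$$\langle a,y\rangle\le u,\qquad \langle a,y'\rangle\ge u',\qquad y,y'\in\operatorname{supp}P_\tau.$$

Let $z$ be the point of the segment $[y,y']$ with $\langle a,z\rangle=(u+u')/2$. Convexity gives $z\in\operatorname{supp}P_\tau$. Since $y'-y\in K_1\setminus\{0\}$, we also have $y\ll z\ll y'$. Choose rational $b,b'$ close to $z$ with $y\ll b\ll z\ll b'\ll y'$. Lemma 3, applied with $K_2$, shows that $s\in E_{w_j}$ for some $j$.

Consequently, $Q(F\setminus\bigcup_{j\le J}E_{w_j})<\epsilon$ for some finite $J$. Apply Lemma 4 with the cone $K_2$ successively to $w_1,\ldots,w_J$. This gives $Q^1,\ldots,Q^J\in\mathcal Q_{K_2}$, all in any prescribed open neighborhood of $Q^0=Q$. By (2.2),

$$Q^J(F)\le Q^{J-1}(F\setminus E_{w_J})\le\cdots\le Q\Big(F\setminus\bigcup_{j\le J}E_{w_j}\Big)<\epsilon.$$

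Since $Q^J\in\mathcal Q^*$, the claim follows.

Baire's theorem now gives $Q\in\overline{\mathcal Q^*}$ under which all the countably many sets $F$ are null. Almost every curve is continuous at each point of $D$. By (2.1), a jump at any other point would be a jump of $\langle a,s\rangle$, placing $s$ in one of the sets $F$. Thus almost every curve is continuous, and $P=T(Q)$ by Lemma 2(i). ∎

## Appendix B: Proofs for Section 3

We use the following case of Ohta (2018, Theorem 1.1). Let $N$ be a norm on $\mathbb R^d$ that is smooth away from the origin, with $N^2$ having positive definite Hessian there. Let $\lambda(dy)=e^{-\kappa|y|^2/2}dy$ with $\kappa>0$. The Finsler manifold $(\mathbb R^d,N,\lambda)$ has nonnegative weighted Ricci curvature $\mathrm{Ric}_\infty$.

For a function $g$ that is 1-Lipschitz for $N$, a *ray* is a maximal nondegenerate segment, possibly unbounded, along which $g$ increases at unit rate with respect to $N$. The theorem states that the points on more than one ray form a null set. It also states that, on the set $\mathcal T$ of points on exactly one ray, $\lambda$ disintegrates over the rays into probability measures $\lambda_\gamma$. For almost every ray $\gamma$, the measure $\lambda_\gamma$ has support $\gamma$ and a continuous log-concave density $h_\gamma$ with respect to length.

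**Proof of Lemma 5:** Put $f=p'-p$, which we may assume is not almost everywhere zero. Since $|f|\le\epsilon\rho$, the quantity $A=\int\langle a,y\rangle f(y)\,dy$ is finite.

Let $B_0=\{z\in K:\langle a,z\rangle=1\}$. Let $N$ be the norm whose unit ball is the convex hull of $B_0$, $-B_0$ and $\{|z|\le1/(2|a|)\}$. Then

$$N(z)\ge\langle a,z\rangle,\quad\text{with equality exactly when }z\in K. \tag{B.1}$$

For $j\ge2$, choose a norm $N_j$ with the smoothness and convexity required above and with $N\le N_j\le(1+1/j)N$.

Consider transporting $f_-\,dy$ to $f_+\,dy$ with cost $N_j(y'-y)$. These measures have equal mass and are stochastically ordered. By Strassen's theorem and (B.1), the optimal cost is at most $(1+1/j)A$. Kantorovich–Rubinstein duality gives a function $g$, 1-Lipschitz for $N_j$, such that $\int gf$ equals the optimal cost. An optimal plan is concentrated on pairs $y\ne y'$ with $g(y')-g(y)=N_j(y'-y)$.

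Apply Ohta's theorem to $N_j$ and $g$, with $\kappa=1/j$. The optimal plan has absolutely continuous marginals, so almost every transported pair lies in $\mathcal T$ and moves forward along a single ray. Hence $f=0$ almost everywhere outside $\mathcal T$.

Parametrize each ray by Euclidean length, in the direction of increasing $g$. Let $\hat p,\hat p',\hat\rho$ be the restrictions of $p,p',\rho$ to the ray, multiplied by $e^{|y|^2/(2j)}h_\gamma$. Disintegrating the optimal plan shows that, on almost every ray, $\hat p$ and $\hat p'$ have equal finite mass and their distribution functions satisfy $F\ge F'$.

Put $\sigma=(1-1/j)^{-1/2}$. The function $-\log\hat\rho(t)-t^2/(2\sigma^2)$ is convex. At any interior point $v$ of the ray, therefore, $\hat\rho(t)\le\hat\rho(v)e^{-(t-v)^2/(2\sigma^2)}$ for all $t$ on at least one side of $v$. Integrating $|\hat p'-\hat p|\le\epsilon\hat\rho$ over that side gives

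$$F(v)-F'(v)\le\epsilon\sigma\sqrt{\pi/2}\,\hat\rho(v).$$

Suppose that $t<t'$ are interior points with $F(t)=F'(t')$, and let $v$ minimize $\hat\rho$ on $[t,t']$. Since $\hat p,\hat p'\ge\hat\rho$,

$$F(v)-F'(v)=\int_t^v\hat p+\int_v^{t'}\hat p'\ge(t'-t)\hat\rho(v).$$

Thus the quantile coupling on the ray moves points forward by at most $\epsilon\sigma\sqrt{\pi/2}$.

Integrate these couplings over the rays, and leave the mass outside $\mathcal T$ in place. This gives a coupling of $\mu$ and $\nu$ with

$$|Y'-Y|\le\epsilon\sigma\sqrt{\pi/2},\qquad N_j(Y'-Y)=g(Y')-g(Y).$$

For every Lipschitz function $h$, truncation and dominated convergence give $E\{h(Y')-h(Y)\}=\int hf$. Taking $h=g$ and $h=\langle a,\cdot\rangle$, we obtain

$$0\le E\{N(Y'-Y)-\langle a,Y'-Y\rangle\}\le\int gf-A\le A/j.$$

The couplings have fixed marginals, so a subsequence converges weakly as $j\to\infty$. The limit satisfies the required displacement bound, and it is ordered by (B.1). ∎

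**Proof of Theorem 3:** On the grid $\{i2^{-n}:0\le i\le2^n\}$, glue together the couplings given by Lemma 5 and interpolate linearly. The resulting curves are nondecreasing, have Lipschitz constant at most $L\sqrt{\pi/2}$, and satisfy $s(0)\sim P_0$. Their laws are tight in $C([0,1],\mathbb R^d)$ by the Arzelà–Ascoli theorem. Any limit point retains these properties and has marginal $P_x$ at every dyadic $x$. By continuity, this holds at every $x$.

For sharpness, take a unit vector $e\in K$ and $0<\eta<1$, and set

$$p_x(y)=\{1+\eta x\operatorname{sign}\langle e,y\rangle\}\phi(y).$$

Reflection across $e^\perp$ shows that this collection is ordered. It satisfies the hypotheses with $\rho=(1-\eta)\phi$ and $L=\eta/(1-\eta)$. If it is a mixture of $\Lambda$-Lipschitz curves, then

$$(1+\eta x)/2=P_x(\langle e,y\rangle>0)\le P_0(\langle e,y\rangle>-\Lambda x)=\Phi(\Lambda x),$$

where $\Phi$ is the standard normal distribution function. Letting $x\downarrow0$ gives $\Lambda\ge(1-\eta)L\sqrt{\pi/2}$. Now let $\eta\downarrow0$. ∎

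**Proof of Theorem 4:** Since $d\ge2$, there is a nonzero $e\in\partial K$. Choose a nonzero linear functional $\ell$ with $\ell\ge0$ on $K$ and $\ell(e)=0$, and choose $v\in\operatorname{int}K$ with $\ell(v)=1$. Complete $e,v$ to a basis using vectors in $\ker\ell$. In these coordinates, $y_2=\ell(y)$ is a nondecreasing function of $y$, and increasing either of the first two coordinates increases $y$.

*Construction.* Let $U$ have a smooth density supported in $[0,1]^d$. For $k\ge0$, let $M_k$ be the density of $(U_1+1,2^{-k}U_2,U_3,\ldots,U_d)$ minus the density of $(U_1,-2^{-k}U_2,U_3,\ldots,U_d)$. Put $G_k=M_k-M_{k+1}$.

These functions are smooth, have integral zero, and are supported in a common compact set. Both $M_k$ and $G_k$ vanish outside the slab $\Sigma_k=\{|y_2|\le2^{-k}\}$. Using the same $U$ in each term shows that, for every locally bounded nondecreasing Borel function $h$,

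$$\int hM_k\ge0,\qquad\int hG_k\ge0,\qquad\int\langle a,y\rangle M_k(y)\,dy\ge\langle a,e\rangle>0. \tag{B.2}$$

Divide $[0,1]$ into $n_k$ equal intervals. On $[i/n_k,(i+1)/n_k]$, let $t_k$ equal $i/n_k$ until the last fraction $2^{-k-2}$ of the interval, over which it rises linearly to $(i+1)/n_k$. Then $g_k(x)=t_k(x)-x$ satisfies

$$|g_k|\le1/n_k,\qquad |g_k(x')-g_k(x)|\le\min\{1/n_k,\,2^{k+2}|x'-x|\}.$$

Let $A_k=\sup|G_k|/\phi$. Choose $n_k$ so large that $A_k/n_k\le2^{-k}$, $\|G_k\|_{C^k}/n_k\le2^{-k}$, and

$$A_k\min\{1/n_k,\,2^{k+2}h\}\le2^{-k}\omega(h),\qquad0<h\le1.$$

The last condition holds for small $h$, whatever $n_k$ is, because $\omega(h)/h\to\infty$. For the remaining $h$, it holds once $n_k$ is large. Define

$$p_x=\phi+c\Big\{xM_0+\sum_{k\ge0}g_k(x)G_k\Big\}.$$

Since $h/\omega(h)$ is bounded on $(0,1]$, a sufficiently small $c>0$ makes these probability densities satisfying (3.1). The choice of $n_k$ also gives joint continuity and smoothness in $y$.

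For $x<x'$, write $\Delta$ for the increment from $x$ to $x'$. Since $M_0-\sum_{k<n}G_k=M_n$, for every $n$ we have

$$p_{x'}-p_x=c\Big\{(x'-x)M_n+\sum_{k<n}(\Delta t_k)G_k+\sum_{k\ge n}(\Delta g_k)G_k\Big\}. \tag{B.3}$$

The last sum tends uniformly to zero as $n\to\infty$, and $\Delta t_k\ge0$. By (B.2), it follows that $P\in C_{\mathcal X}(K)$ and that

$$\int\langle a,y\rangle(p_{x'}-p_x)\,dy\ge c\langle a,e\rangle(x'-x). \tag{B.4}$$

*Jumps are unavoidable.* Let $Q$ be any measure on $S_{\mathcal X}(K)$ with $P=T(Q)$, and fix $n$. The intervals on which some $t_k$ with $k<n$ rises have total length at most $\sum_k2^{-k-2}=1/2$. Hence there are finitely many nonoverlapping intervals, with rational endpoints and total length at least $1/2$, on each of which $t_0,\ldots,t_{n-1}$ are constant.

Let $[x,x']$ be one of them. By (B.3), $p_x=p_{x'}$ outside $\Sigma_n$. Put $O=\{y_2>2^{-n}\}$. The event $\{s(x)\in O\}$ is contained in $\{s(x')\in O\}$ and has the same probability, so the two agree almost surely. Therefore

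$$E\big[\langle a,s(x')-s(x)\rangle;\ s(x)\in O\big]=\int_O\langle a,y\rangle(p_{x'}-p_x)\,dy=0,$$

and $s(x)=s(x')$ on this event by (2.1). The same argument, with the inclusion reversed, applies to $\{y_2<-2^{-n}\}$. Thus, almost surely, either $s(x)=s(x')$ or both points lie in $\Sigma_n$.

Let $Z_n(s)$ be the supremum of $\langle a,s(t')-s(t)\rangle$ over rational $t\le t'$ with $s(t),s(t')\in\Sigma_n$, taken as zero if there are none. By monotonicity, $Z_n$ is almost surely at least the sum of the increments of $\langle a,s\rangle$ over the intervals above. Hence (B.4) gives $EZ_n\ge c\langle a,e\rangle/2$.

The variables $Z_n$ decrease to a limit $Z$ and are dominated by the integrable variable $\langle a,s(1)-s(0)\rangle$. So $EZ>0$, and $Q(Z>0)>0$.

If $s$ is continuous and $Z(s)>0$, compactness gives $t<t'$ with $s_2(t)=s_2(t')=0$. Since $s_2$ is nondecreasing, it vanishes on $[t,t']$, and in particular at a rational point. This event has probability zero because every $P_x$ has a density. Almost every curve with $Z>0$ is therefore discontinuous. ∎
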